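\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[lem]{Definition}
\newtheorem{exa}[lem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathfrak E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\def\<{\langle}
\def\>{\rangle}

\title{Gibbs/Metropolis algorithms on a convex polytope:\\ sharp rates without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Metropolis chain that samples a convex polytope by steps of size $h$ along finitely many fixed directions. Diaconis, Lebeau and Michel found its rate of convergence when the directions are weakly incoming, and showed that there is no spectral gap otherwise. We treat all the remaining families that span the space. For small $h$ and a bounded initial density, the total variation distance after $n$ steps is $O(e^{-\nu_1nh^2}+(h/n)^\kappa)$, and this order is attained, uniformly in $n$ and $h$. Here $\nu_1$ is a Neumann eigenvalue and $\kappa$ is the least codimension of a face that no move can leave. The upper bound also holds from every point at a fixed distance from such faces, up to an error exponentially small in $1/h$. For almost every starting point we find the exact asymptotics as $n\to\infty$, and an example shows that exceptional points can occur. The upper bounds extend to all convex bodies, with $\kappa=2$.
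\end{abstract}

\section{Introduction}
\subsection{Overview}

A simple way to sample a convex polytope $\Omega\subset\R^d$ is to fix a finite family $\E$ of vectors and to propose, again and again, a move $x\mapsto x+te$ with $e$ uniform in $\E$ and $t$ uniform in $[-h,h]$. Proposals that fall outside $\Omega$ are discarded. Let $M_h$ be the kernel of this chain and $\pi$ the uniform law on $\Omega$. Diaconis, Lebeau and Michel \cite[Theorems 2.1 and 3.1]{DLM} proved that, for small $h$,
\begin{equation}\label{old}
\sup_{x\in\Omega}\|M_h^n(x,\cdot)-\pi\|_{TV}\le Ce^{-ng(h)},\qquad g(h)\sim\nu_1h^2,
\end{equation}
where $\nu_1$ is the first positive Neumann eigenvalue of a Laplacian built from $\E$. They assume that $\E$ is \emph{weakly incoming}, which means that every face of $\Omega$ can be left by some move. When this fails, they show that $1$ is in the essential spectrum of $M_h$, and they give no rate.

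We remove this assumption. We only require that $\E$ span $\R^d$, which is necessary for convergence. Call a face that cannot be left a \emph{trap}. Suppose that traps exist, and let $\kappa$ be their least codimension. Our main result, Theorem \ref{thmTV}, is that for small $h$ the right side of \eqref{old} is replaced by
\begin{equation}\label{Theta}
\Theta_h(n)=e^{-\nu_1nh^2}+(h/n)^\kappa .
\end{equation}
Up to a constant, this is an upper bound for all $n\ge1$ and every bounded initial density. It is also a lower bound if the density vanishes near the traps and is not orthogonal to the eigenspace of $\nu_1$. For the worst starting point in a region away from the traps, it is the exact order for $n\le e^{c/h}$. Thus, although there is no gap, the chain relaxes at exactly the Neumann rate for about $3\kappa\nu_1^{-1}h^{-2}\log(1/h)$ steps, and polynomially afterwards. Theorem \ref{thmexact} adds that, for fixed small $h$ and almost every $x$,
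\[
\|M_h^n(x,\cdot)-\pi\|_{TV}\sim\mathfrak a\,(h/n)^\kappa\qquad(n\to\infty).
\]
The constant $\mathfrak a$ is independent of $x$ and $h$, and is given by the explosion times of jump processes in cones. Some restriction on $x$ is unavoidable: the supremum in \eqref{old} equals $1$ when there is a trap, and Example \ref{exapyr} exhibits starting points from which the decay is slower than $n^{-\kappa}$.

The closest earlier work is \cite{DLM}, together with the study of the ball walk on Lipschitz domains \cite{DLM2} and on domains with cusps \cite{Mi}. In all three, the eigenvalues of interest are separated from the essential spectrum; Michel \cite{Mi} points out the difficulty that arises when they are not. For the exact Gibbs sampler, which resamples a whole chord, the role of the boundary is studied in \cite{RR}, and bounds polynomial in $d$ on convex bodies are proved in \cite{LV,NS,NRS,KV}. That chain has a spectral gap on every convex body \cite{KV}. Narayanan and Srivastava \cite{NS} also bound the $s$-conductance of a coordinate Metropolis chain, at an accuracy tied to the step size. Unlike these authors, we do not track the dependence on $d$.

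Polynomial decay is usually obtained from weak Poincar\'e inequalities \cite{Li,RW,ALPW}, which have been used to compare hybrid samplers with exact ones \cite{Qin,GRW}. We use such an inequality too. However, a comparison with the exact sampler loses constant factors, so it does not identify $\nu_1$. It also charges every short chord, whether or not a trap is nearby. The link between polynomial rates and the tail of a regeneration time is familiar from renewal theory \cite{Sa,Go,Is}; the task here is to compute that tail.

The rest of this section sets out the geometry. Section \ref{sec2} proves a weighted inequality for the Dirichlet form and derives the decay in $L^2$. Section \ref{sec3} passes to total variation, and Section \ref{sec4} computes $\mathfrak a$. Section \ref{sec5} treats general convex bodies.

\subsection{Basic definitions}

Let $d\ge2$ and let $\Omega=\{x\in\R^d:\ell_i(x)>0,\ 1\le i\le m\}$ be bounded and nonempty. The $\ell_i$ are affine, with linear parts $\ell_i'\ne0$. Let $\E=\{e_1,\dots,e_p\}$ be a family of nonzero vectors that spans $\R^d$. The Metropolis operator is
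\[
M_hu(x)=u(x)+\frac1{2ph}\sum_{j=1}^p\int_{-h}^h1_\Omega(x+te_j)\big(u(x+te_j)-u(x)\big)\,dt .
\]
It is a self-adjoint Markov operator on $L^2(\Omega)$. Dilating $\Omega$ or $\E$ only rescales $h$. In the proofs we therefore assume that $\vol\Omega=1$, that $|e_j|\le1$, and that $e_1,\dots,e_d$ is a basis. Functions are real, $\|\cdot\|$ is the $L^2(\Omega)$ norm, $0<h\le1/2$, and
\[
\Omega^r=\{x\in\Omega:\dist(x,\partial\Omega)\ge r\}.
\]
Positive constants $c,C$ may change from line to line. Except in Section \ref{sec4}, they do not depend on $h$. We write $a\asymp b$ if $ca\le b\le Ca$.

By a face we mean a nonempty closed face $F\ne\overline\Omega$ of $\overline\Omega$. We put $I(F)=\{i:\ell_i=0\text{ on }F\}$.

\begin{defin}
A nonempty set $I\subset\{1,\dots,m\}$ is \emph{blocking} if, for each $e\in\E$, the numbers $\ell_i'(e)$, $i\in I$, are either all zero or include both a positive and a negative one. A face $F$ is a \emph{trap} if $I(F)$ is blocking.
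\end{defin}

Equivalently, $F$ is a trap if $x\in F$ and $x+te_j\in\overline\Omega$ imply $x+te_j\in F$. The family $\E$ is weakly incoming in the sense of \cite{DLM} exactly when there is no trap. \emph{Until Section \ref{sec5} we assume that there is at least one trap.} Let $Z$ be the union of the traps, $\kappa$ their least codimension, and
\[
\rho(x)=\min(1,\dist(x,Z)).
\]
Since $\E$ spans $\R^d$, no facet is a trap. Hence $2\le\kappa\le d$. Moreover,
\begin{equation}\label{volume}
\vol\{x\in\Omega:\rho(x)<s\}\le Cs^\kappa .
\end{equation}

\begin{exa}
A vertex of a polygon is a trap if none of the vectors $\pm e_j$ lies in its closed tangent cone. In that case $\kappa=2$. For a second example, take the $k\times k$ doubly stochastic matrices, with the moves that add a multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a $2\times2$ submatrix. The family of all these moves is weakly incoming \cite{DLM}. The moves on adjacent rows and columns already form a basis, but for $k\ge4$ this basis has traps. Indeed, take a permutation with $|\sigma(i+1)-\sigma(i)|\ge2$ for all $i$, such as $2413$. Every adjacent move lowers a zero entry of its matrix.
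\end{exa}

The first lemma says that the chain can move away from the boundary at every scale below $\rho(x)$. The use of steps of rapidly decreasing length comes from \cite[Proposition 2.2]{DLM}.

\begin{lem}\label{escape}
There are $\gamma\in\,]0,1/2]$ and $c_0>0$ with the following property. If $x\in\Omega$ and $0<s\le\rho(x)$, there are $v_1,\dots,v_k\in\pm\E$, with $0\le k\le m$, such that for all $t_l\in[\gamma^ls,2\gamma^ls]$ the points $x_l=x+t_1v_1+\dots+t_lv_l$ lie in $\Omega$, and $x_k\in\Omega^{c_0s}$.
\end{lem}

\begin{proof}
We first find $\epsilon_0>0$ such that every blocking set $I$ satisfies
\begin{equation}\label{hoffman}
\max_{i\in I}\ell_i(x)\ge\epsilon_0\rho(x),\qquad x\in\overline\Omega .
\end{equation}
Let $F=\{x\in\overline\Omega:\ell_i(x)=0\text{ for }i\in I\}$. If $F$ is empty, \eqref{hoffman} follows by compactness. Otherwise $F$ is a trap: if $x\in F$ and $x+te_j\in\overline\Omega$, the numbers $t\ell_i'(e_j)$, $i\in I$, are nonnegative, hence zero. Write $x\in\overline\Omega$ as a convex combination of vertices. The vertices outside $F$ have total weight at most $C\sum_{i\in I}\ell_i(x)$. Replacing them by a point of $F$ gives $\dist(x,F)\le C\sum_{i\in I}\ell_i(x)$, and \eqref{hoffman} follows.

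Thus $I_0=\{i:\ell_i(x)<\epsilon_0s\}$ has no blocking subset. As long as $I_{l-1}\neq\emptyset$, choose $v_l\in\pm\E$ such that the numbers $\ell_i'(v_l)$, $i\in I_{l-1}$, are nonnegative and not all zero. Put $I_l=\{i\in I_{l-1}:\ell_i'(v_l)=0\}$. This stops after $k\le m$ steps.

If $i\in I_{l-1}\setminus I_l$, then $\ell_i$ is unchanged before step $l$, gains at least $c\gamma^ls$ at step $l$, and varies by at most $C\gamma^{l+1}s$ afterwards. If $i\notin I_0$, then $\ell_i\ge\epsilon_0s-C\gamma s$ throughout. Here $c$ and $C$ do not depend on $\gamma$, so it suffices to take $\gamma$ small.
\end{proof}

Now let $F$ be a trap of codimension $\kappa$, and let $x_F$ be in its relative interior. Identify the space of vectors orthogonal to $F$ isometrically with $\R^\kappa$. Let $z_F(x)$ and $\bar e_j$ be the orthogonal projections of $x-x_F$ and $e_j$ on it, so that $\ell_i(x)=\ell_i'(z_F(x))$ for $i\in I(F)$. Put
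\begin{gather*}
\Gamma_F=\{z\in\R^\kappa:\ell_i'(z)>0\text{ for }i\in I(F)\},\\
q(z)=\frac1{2p}\sum_{\bar e_j\ne0}\big|\{t:z+t\bar e_j\in\overline\Gamma_F\}\big| .
\end{gather*}

\begin{lem}\label{cone}
On $\overline\Gamma_F$ one has $q(z)\asymp|z|$. In particular, one step of the chain from $x$ changes $z_F$ with probability at most $C|z_F(x)|/h$.
\end{lem}

\begin{proof}
With $i$ ranging over $I(F)$, the $j$th term of the sum is
\[
\min_{\ell_i'(e_j)>0}\frac{\ell_i'(z)}{\ell_i'(e_j)}+\min_{\ell_i'(e_j)<0}\frac{\ell_i'(z)}{|\ell_i'(e_j)|}.
\]
Both index sets are nonempty because $F$ is a trap. So $q$ is continuous and homogeneous of degree one. If $q(z)=0$ with $z\neq0$, then $\{i\in I(F):\ell_i'(z)=0\}$ is blocking. As in the last proof it defines a trap. This trap contains $F$ and $x_F+tz$ for small $t>0$, which contradicts the minimality of $\kappa$. Finally, the probability in question is at most $q(z_F(x))/h$.
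\end{proof}

The level sets of $z_F$ have measure zero. Letting $x$ tend to $F$, we see that the supremum in \eqref{old} is $1$ for every $n$.

\section{Spectral Analysis without a Gap}\label{sec2}

As in \cite{DLM}, let $-\Delta_\E$ be the self-adjoint operator of the form
\[
\cB(u,v)=\frac1{6p}\sum_{j=1}^p\int_\Omega\partial_{e_j}u\,\partial_{e_j}v\,dx,\qquad u,v\in H^1(\Omega).
\]
Let $0<\nu_1<\nu_2<\cdots$ be its distinct positive eigenvalues, and $\Pi_1$ the projector on the eigenspace of $\nu_1$. After a linear change of variables, $\Delta_\E$ is the Neumann Laplacian of a bounded convex domain. Its eigenfunctions therefore belong to $H^2(\Omega)$ \cite[Theorem 3.2.1.3]{Gr} and to $L^\infty(\Omega)$ \cite[Theorem 2.4.4]{Da}. Put
\[
N=\lceil h^{-2}\rceil,\quad P=M_h^N,\quad b=e^{-\nu_1},\quad\beta=h^{3\kappa/2},\quad\beta_k=\beta(1+k)^{-\kappa/2}.
\]

\begin{thm}\label{thmL2}
There are $h_0,C>0$ such that the following hold for all $h\in\,]0,h_0]$ and $k\ge0$.
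\begin{enumerate}
\item[i)] If $f$ is bounded and has mean zero, then $\|P^kf\|\le C(b^k+\beta_k)\|f\|_\infty$.
\item[ii)] If $\psi$ is a normalized eigenfunction for $\nu_1$, then
\[
\|P^k\psi-b^k\psi\|\le\varepsilon(h)b^k+C\beta_k,
\]
where $\varepsilon(h)\to0$ as $h\to0$.
\end{enumerate}
\end{thm}

We shall show that $P$ is close to $e^{\Delta_\E}$, apart from an error that comes from points within distance $O(h^3)$ of the traps. This gives the rate $b$ only approximately. To get it exactly, we apply the approximation to $(P-b)f$, which decays at a strictly faster rate, and then recover $P^kf$ by summation.

Let $\cB_h(u,v)=\<(1-M_h)u,v\>$ and $\cE_h(u)=\cB_h(u,u)$. Then
\begin{gather*}
\cE_h(u)=\frac1{2ph}\int_0^h\omega_u(t)\,dt,\\
\omega_u(t)=\sum_{j=1}^p\int_{x,\,x+te_j\in\Omega}|u(x+te_j)-u(x)|^2dx .
\end{gather*}
By convexity of $\Omega$, $\cE_h(u)\le h^2\|\nabla u\|^2$ for $u\in H^1(\Omega)$. Extending $u$ by zero, and using Plancherel's formula and $\sin t/t\ge-1/4$, gives $\cE_h(u)\le\frac54\|u\|^2$. Hence
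\begin{equation}\label{bottom}
-\tfrac14\le M_h\le1,\qquad\|u\|^2-\|M_hu\|^2\ge\tfrac34\cE_h(u).
\end{equation}

Fix $\varphi\in C_c^\infty(\Omega)$ with $\varphi\ge0$ and $\int\varphi=1$. For $0<s\le1/2$ define
\[
A_su(x)=\int u\big((1-s)x+sz\big)\varphi(z)\,dz .
\]
These operators are contractions on $L^\infty$ and are uniformly bounded on $L^2$. The next result is a weighted substitute for the decomposition into low and high frequencies used in \cite{DLM,DLM2}.

\begin{prop}\label{hardy}
For all $u\in L^2(\Omega)$,
\[
h^2\|\nabla A_hu\|^2+\int_\Omega\min(1,\rho/h)\,|u-A_hu|^2dx\le C\cE_h(u).
\]
\end{prop}

\begin{proof}
Put $W(s)=s^{-1}\int_{\eta s}^s\omega_u(t)\,dt$, where $\eta\le\gamma^m$ is a small constant. Given $c_1,C_1>0$, we claim that if $\eta$ is small enough,
\begin{equation}\label{translate}
\int_{y,\,y+v\in\Omega^{c_1s}}|u(y+v)-u(y)|^2dy\le CW(s)\qquad\text{for }|v|\le C_1s .
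\end{equation}
Write $v=n_1\sum_{j\le d}a_je_j$, where the fixed integer $n_1$ is so large that $|a_j|\le\eta s$. For $\tau\in[2\eta s,3\eta s]$, go from $y$ to $y+v$ by repeating $n_1$ times the steps
\[
(a_1+\tau)e_1,\ -\tau e_1,\ \dots,\ (a_d+\tau)e_d,\ -\tau e_d .
\]
This path stays within $(d+4)\eta s$ of the segment $[y,y+v]\subset\Omega^{c_1s}$, so it stays in $\Omega$. By Cauchy--Schwarz, the left side of \eqref{translate} is at most $C\sum_j(\omega_u(a_j+\tau)+\omega_u(\tau))$. Averaging in $\tau$ proves the claim.

The kernel of $A_s$ is $s^{-d}\varphi(x+(y-x)/s)$. It is supported in $y\in U_x=(1-s)x+s\supp\varphi$. This set has volume $cs^d$ and is contained in $\Omega^{cs}\cap B(x,Cs)$. The derivatives of the kernel in $x$ and $s$ are $O(s^{-d-1})$ and have zero integral in $y$. Therefore
\[
|\nabla A_su(x)|^2+|\partial_sA_su(x)|^2\le Cs^{-2-2d}\iint_{U_x\times U_x}|u(y)-u(y')|^2dy\,dy' .
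\]
Integrating in $x$ and using \eqref{translate} gives
\[
\|\nabla A_su\|^2+\|\partial_sA_su\|^2\le Cs^{-2}W(s).
\]
At $s=h$ this is the required gradient bound. Integrating in $s$, with Cauchy--Schwarz, also gives
\begin{equation}\label{scales}
\|A_su-A_hu\|^2\le Cs^{-1/2}\int_s^h\sigma^{-1/2}W(\sigma)\,d\sigma,\qquad0<s\le h .
\end{equation}

Next, split $\{\rho\ge s\}$ into boundedly many pieces according to the sequence $v_1,\dots,v_k$ of Lemma \ref{escape}. On each piece, with $x_0=x$,
\[
|u(x)-A_su(x)|^2\le C\sum_{l=1}^k|u(x_l)-u(x_{l-1})|^2+Cs^{-d}\int_{U_x}|u(x_k)-u(y)|^2dy .
\]
For fixed $t_1,\dots,t_k$, the maps $x\mapsto x_l$ are translations. Integrate in $x$, apply \eqref{translate} to the last term, and average in the $t_l$. The result is
\begin{equation}\label{local}
\int_{\rho\ge s}|u-A_su|^2dx\le CW(s).
\end{equation}

Finally, let $s_k=2^{-k}h$, so that $\min(\rho,h)\le\sum_{k\ge0}s_k1_{\rho\ge s_k}$. By \eqref{scales} and \eqref{local},
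\[
\int_\Omega\min(\rho,h)|u-A_hu|^2dx\le C\sum_ks_kW(s_k)+C\int_0^hW(\sigma)\,d\sigma .
\]
Both terms are at most $C\int_0^h\omega_u\le Ch\cE_h(u)$.
\end{proof}

\begin{cor}
For $0<s\le h$ and bounded $u$,
\begin{align}
\|u-A_hu\|^2&\le C(h/s)\cE_h(u)+Cs^\kappa\|u\|_\infty^2,\label{W1}\\
\|u-\pi(u)\|^2&\le C(h^{-2}+h/s)\cE_h(u)+Cs^\kappa\|u\|_\infty^2 .\label{W2}
\end{align}
If $u$ vanishes outside a set $S\subset\{\rho\ge h\}$ with $\vol S\le c$, then
\begin{equation}\label{FK}
\|u\|^2\le C\big(1+h^{-2}(\vol S)^{2/d}\big)\cE_h(u).
\end{equation}
\end{cor}

\begin{proof}
For \eqref{W1}, use Proposition \ref{hardy} on $\{\rho\ge s\}$ and \eqref{volume} on its complement. Adding the Poincar\'e inequality for $w=A_hu$ gives \eqref{W2}.

For $\sigma\le1/2$, differentiation in $\sigma$ shows that $\|w-A_\sigma w\|\le C\sigma\|\nabla w\|$. Also $\|A_\sigma w\|_\infty\le C\sigma^{-d/2}\|u\|$. Take $L^2(S)$ norms in the identity $u=(u-w)+(w-A_\sigma w)+A_\sigma w$ to get
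\[
\|u\|\le C(1+\sigma/h)\cE_h(u)^{1/2}+C(\sigma^{-d}\vol S)^{1/2}\|u\| .
\]
Choosing for $\sigma$ a large multiple of $(\vol S)^{1/d}$ proves \eqref{FK}.
\end{proof}

As observed in \cite{DLM}, $h^{-2}(1-M_h)\psi$ need not be bounded near the boundary, even when $\psi$ satisfies the Neumann condition. The next lemma is a quantitative version of the argument with Dirichlet forms used there.

\begin{lem}\label{quasi}
If $-\Delta_\E\psi=\nu\psi$, then $\|P\psi-e^{-\nu}\psi\|\le C_\psi h^{1/2}$ for small $h$.
\end{lem}

\begin{proof}
Constants here depend on $\psi$. Since $\psi\in H^2(\Omega)$, the trace inequality shows that $\psi$ and $\nabla\psi$ are $O(h^{1/2})$ in $L^2(\Omega\setminus\Omega^{2h})$.

Let $L=h^{-2}(1-M_h)$ and suppose that $\|(1+L)^{1/2}v\|\le1$. Write $v=w+r_1+r_2$, with $w=A_hv$ and $r_1=(v-w)1_{\Omega^h}$. Since $\rho\ge h$ on $\Omega^h$, Proposition \ref{hardy} gives $\|w\|_{H^1}\le C$ and $\|r_1\|\le Ch$. By the triangle inequality, $\|r_2\|\le C$ and $\cE_h(r_2)\le Ch^2$.

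Writing increments as integrals of derivatives, we find that $h^{-2}\cB_h(\psi,w)$ equals
\[
\frac1{2ph^3}\sum_j\int_0^ht^2\int_{[0,1]^2}\int\partial_{e_j}\psi\big(y+(\theta'-\theta)te_j\big)\,\partial_{e_j}w(y)\,dy\,d\theta\,d\theta'\,dt .
\]
Here $y$ runs over the set where $y-\theta te_j$ and $y+(1-\theta)te_j$ lie in $\Omega$, and this set contains $\Omega^h$. Removing the shift in $\partial_{e_j}\psi$ costs $O(h)$. Extending the integral to all of $\Omega$ then costs $O(h^{1/2})$. Hence
\[
\<L\psi,w\>=\cB(\psi,w)+O(h^{1/2})=\nu\<\psi,w\>+O(h^{1/2}).
\]

Almost no proposal from $\Omega^h$ is rejected, so Taylor's formula gives $\|L\psi\|_{L^2(\Omega^h)}\le C$. Thus $\<(L-\nu)\psi,r_1\>=O(h)$. Only segments in $\Omega\setminus\Omega^{2h}$ contribute to $\cB_h(\psi,r_2)$, and therefore
\[
|\<L\psi,r_2\>|\le h^{-1}\|\nabla\psi\|_{L^2(\Omega\setminus\Omega^{2h})}\,\cE_h(r_2)^{1/2}\le Ch^{1/2}.
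\]
Also $\<\psi,r_2\>=O(h^{1/2})$. Taking the supremum over $v$, we get
\[
\|(1+L)^{-1/2}(L-\nu)\psi\|\le Ch^{1/2}.
\]

Now $P=\Phi(L)$ with $\Phi(\lambda)=(1-h^2\lambda)^N$. On $[0,\frac54h^{-2}]$ we have $|\Phi|\le1$ and $|\Phi'|\le2$, whence
\[
|\Phi(\lambda)-\Phi(\nu)|\le2\min(1,|\lambda-\nu|)\le C|\lambda-\nu|(1+\lambda)^{-1/2}.
\]
Since $\Phi(\nu)=e^{-\nu}+O(h^2)$, the spectral theorem completes the proof.
\end{proof}

\begin{lem}\label{approx}
For each $\epsilon>0$ there are $C_\epsilon,h_\epsilon>0$ such that, for $h\le h_\epsilon$ and bounded $u$,
\[
\|Pu-e^{\Delta_\E}u\|\le\epsilon\|u\|+C_\epsilon\beta\|u\|_\infty .
\]
\end{lem}

\begin{proof}
Let $w=Pu$. By \eqref{bottom} and the spectral theorem, $\cE_h(w)\le Ch^2\|u\|^2$. Hence $\|\nabla A_hw\|\le C\|u\|$. Let $\Pi$ be the spectral projector of $-\Delta_\E$ on $[0,\Lambda]$. Then $(1-\Pi)A_hw$ and $(1-\Pi)e^{\Delta_\E}u$ both have norm at most $C\Lambda^{-1/2}\|u\|$. By \eqref{W1} with $s=\Lambda h^3$,
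\[
\|w-A_hw\|\le C\Lambda^{-1/2}\|u\|+C\Lambda^{\kappa/2}\beta\|u\|_\infty .
\]
Finally $\Pi$ has finite rank, so Lemma \ref{quasi} and self-adjointness give $\|\Pi(P-e^{\Delta_\E})\|\le C_\Lambda h^{1/2}$. Take $\Lambda$ large and then $h$ small.
\end{proof}

We also use an elementary fact that goes with weak Poincar\'e inequalities \cite{Li,RW}. For a nonnegative sequence $(y_n)$ and $a>0$,
\begin{equation}\label{recursion}
y_n-y_{n+1}\ge ay_n^{1+1/\kappa}\ \text{ for all }n\ge0\quad\Longrightarrow\quad y_n\le\Big(\frac{\kappa}{an}\Big)^\kappa .
\end{equation}
Indeed, convexity gives $y_{n+1}^{-1/\kappa}-y_n^{-1/\kappa}\ge a/\kappa$ as long as the terms are positive.

\begin{proof}[Proof of Theorem \ref{thmL2}]
Let $f$ have mean zero, with $\|f\|_\infty\le1$. Put $u_k=P^kf$ and $v_k=(P-b)u_k$. Then $v_{k+1}=Pv_k$, the $v_k$ have mean zero, and $\|v_k\|_\infty\le2$. Let $r=3\kappa/(3\kappa-1)$, and fix $\epsilon>0$ and $b_1$ such that
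\[
\max\big(e^{-\nu_2}+\epsilon,\ (b+\epsilon)^r\big)<b_1<b .
\]
Lemma \ref{approx} gives $\|u_{k+1}\|\le(b+\epsilon)\|u_k\|+C\beta$, so $\|u_k\|\le(b+\epsilon)^k+C\beta$. By Lemma \ref{quasi} and Young's inequality,
\[
\|\Pi_1v_k\|\le Ch^{1/2}\|u_k\|\le C(b+\epsilon)^{rk}+C\beta .
\]
A second use of Lemma \ref{approx} gives
\[
\|v_{k+1}\|\le(e^{-\nu_2}+\epsilon)\|v_k\|+\|\Pi_1v_k\|+C\beta .
\]
It follows that
\begin{equation}\label{vk}
\|v_k\|\le C(b_1^k+\beta).
\end{equation}

Let $k_0$ be the least integer with $b_1^{k_0}\le\beta$. Put $y_n=\|M_h^nv_{k_0}\|^2$, so that $y_n\le Ch^{3\kappa}$. Apply \eqref{W2} to $M_h^nv_{k_0}$ with $s=cy_n^{1/\kappa}\le Ch^3$. If $c$ is small, the last term is at most $y_n/2$. Moreover $h^{-2}\le Ch/s$. With \eqref{bottom} this gives $y_n-y_{n+1}\ge ch^{-1}y_n^{1+1/\kappa}$, and so $y_n\le C(h/n)^\kappa$ by \eqref{recursion}.

Fix $\vartheta<1$ such that $b_2=b_1^\vartheta<b$. If $\vartheta k\ge k_0$, the last bound with $n=(k-k_0)N$ gives $\|v_k\|\le C\beta_k$. If $\vartheta k<k_0$, then $\beta\le Cb_2^k$ and we use \eqref{vk}. In both cases,
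\[
\|v_k\|\le C(b_2^k+\beta_k).
\]
Part i) now follows from the identity
\begin{equation}\label{duhamel}
u_k=b^kf+\sum_{i<k}b^{k-1-i}v_i,
\end{equation}
because $b_2<b$ and $\sum_{i<k}b^{k-1-i}\beta_i\le C\beta_k$.

When $f=\psi/\|\psi\|_\infty$, we also have $\|v_i\|\le\|v_0\|\le Ch^{1/2}$. Then \eqref{duhamel} gives ii), with $\varepsilon(h)=C\sum_{i\ge0}b^{-i}\min(h^{1/2},b_2^i)$.
\end{proof}

\section{Total Variation Estimates}\label{sec3}

For a signed measure $\lambda$, let $\|\lambda\|_{TV}=\sup_E|\lambda(E)|$. Densities are taken with respect to $\pi$. Recall $\Theta_h(n)$ from \eqref{Theta}.

\begin{thm}\label{thmTV}
Suppose that $\E$ spans $\R^d$ and is not weakly incoming to the polytope $\Omega$. There are $h_0,c,C>0$ such that the following hold for $h\in\,]0,h_0]$ and $n\ge1$.
\begin{enumerate}
\item[i)] For every bounded probability density $f$,
\[
\|(f\pi)M_h^n-\pi\|_{TV}\le C\|f\|_\infty\Theta_h(n).
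\]
\item[ii)] For every $x\in\Omega$,
\[
\|M_h^n(x,\cdot)-\pi\|_{TV}\le C\rho(x)^{-d}\,\Theta_h(n)+Ce^{-c\rho(x)/h}.
\]
\item[iii)] Let $f$ be a bounded probability density that vanishes near $Z$, with $\Pi_1f\ne0$. There are $c_f,h_f>0$ such that, for $h\le h_f$,
\[
\|(f\pi)M_h^n-\pi\|_{TV}\ge c_f\Theta_h(n).
\]
\item[iv)] Let $\mathcal K\subset\overline\Omega\setminus Z$ be compact with nonempty interior. There are $c_{\mathcal K},h_{\mathcal K}>0$ such that, uniformly for $h\le h_{\mathcal K}$ and $n\le e^{c_{\mathcal K}/h}$,
\[
\sup_{x\in\mathcal K\cap\Omega}\|M_h^n(x,\cdot)-\pi\|_{TV}\asymp\Theta_h(n).
\]
\end{enumerate}
\end{thm}

In \cite{DLM} the passage from $L^2$ to a fixed starting point uses a Weyl bound and a Nash inequality. Both depend on the discreteness of the spectrum near $1$. We replace them by a local estimate, proved by De Giorgi's truncation method \cite{DG}.

\begin{lem}\label{degiorgi}
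For each $\epsilon\in\,]0,1[$ there are $K,\eta>0$ with the following property. Let $g\ge0$ be a bounded Borel function, and $u_i=M_h^ig$. Let $x\in\Omega$, $Kh\le r\le\rho(x)/2$ and $n\ge(r/h)^2$. Suppose that $\|g\|_{L^1}\le\eta r^d$, and that $u_i\le1$ on $\Omega\cap B(x,r)$ for $n-(r/h)^2\le i\le n$. Then $u_n(x)\le\epsilon$.
\end{lem}

\begin{proof}
We choose an integer $n_0$ first, then $K$ large, and then $\eta$ small.

\emph{Smoothing at scale $h$.} Start the chain at a point where $\rho\ge h$. With probability at least $c$, it follows a path given by Lemma \ref{escape} with $s=h$, and then makes short moves along $e_1,\dots,e_d$. This takes at most $m+d$ steps. Now $\rho\ge h$ on $B(x,r)$. So if $n_0$ is large and $K>2n_0$, the first $n_0$ steps from $x$ include accepted moves along each of $e_1,\dots,e_d$, except with probability $\epsilon/3$. Fix such a pattern of directions and acceptances. The displacement is then the sum of a fixed subfamily of the proposals, and this sum has a density bounded by $Ch^{-d}$. Summing over the finitely many patterns gives
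\begin{equation}\label{short}
M_h^{n_0}(x,dy)\le C_\epsilon h^{-d}dy+\sigma(dy),\qquad\sigma\ge0,\quad\sigma(\Omega)\le\epsilon/3 .
\end{equation}

\emph{An energy inequality.} Put $r_j=2^{-j}r$ and $B_j=\Omega\cap B(x,r_j)$. Let $J\ge1$ be the last index with $r_J\ge Kh/2$. For $1\le j<J$, take a cutoff $0\le\chi\le1$ which equals $1$ on $B_{j+1}$, vanishes outside $B(x,3r_j/4)$, and is $4/r_j$-Lipschitz. Write $\chi M_hw=M_h(\chi w)+Tw$, and put $\tau=(4h/r_j)\|w\|_{L^2(B_j)}$. Then $\|Tw\|\le\tau$. By symmetry of the kernel,
\[
\<\chi w,Tw\>=\frac12\iint(\chi(y)-\chi(y'))^2w(y)w(y')\,M_h(y,dy')\,dy\le\frac{\tau^2}2 .
\]
Expand $\|M_h(\chi w)+Tw\|^2$, and use \eqref{bottom} and $\|(1-M_h)v\|^2\le\frac54\cE_h(v)$. This yields
\begin{equation}\label{cacc}
\|\chi M_hw\|^2\le\|\chi w\|^2-\tfrac12\cE_h(\chi w)+7\tau^2 .
\end{equation}

\emph{Iteration.} Let $n'=n-n_0$, let $\lambda_j=\frac\epsilon3(1-2^{-j})$, and let $\mathcal T_j$ be the set of integers in $[n'-(r_j/h)^2,n']$. Define
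\[
a_j=r_j^{-d}\max_{i\in\mathcal T_j}\int_{B_j}(u_i-\lambda_j)_+^2\,dy .
\]
We claim that $a_j\le2^d4^{1-j}\eta$ for $1\le j\le J$. For $j=1$ this follows from $u_i\le1$ and $\|u_i\|_{L^1}=\|g\|_{L^1}$.

Assume the claim for some $j<J$, and put $w_i=(u_i-\lambda_{j+1})_+$. For $i\in\mathcal T_j$, Chebyshev's inequality shows that $\{\chi w_i\ne0\}$ has volume at most $C_\epsilon\eta r_j^d$. So \eqref{FK} gives
\[
\tfrac12\cE_h(\chi w_i)\ge\frac{h^2}{\xi r_j^2}\|\chi w_i\|^2,\qquad\xi=C\big(K^{-2}+(C_\epsilon\eta)^{2/d}\big),
\]
and we may assume that $h^2\le\xi r_j^2$. Since $0\le w_{i+1}\le M_hw_i$, \eqref{cacc} implies
\[
\|\chi w_{i+1}\|^2\le\Big(1-\frac{h^2}{\xi r_j^2}\Big)\|\chi w_i\|^2+C\frac{h^2}{r_j^2}\,r_j^da_j .
\]
At least $\frac12(r_j/h)^2$ steps separate the beginning of $\mathcal T_j$ from $\mathcal T_{j+1}$. Therefore $a_{j+1}\le C(e^{-1/(2\xi)}+\xi)a_j\le a_j/4$, if $K$ is large and $\eta$ is small. This proves the claim.

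The measure $M_h^{n_0}(x,\cdot)$ is carried by $B_J$, and $r_J<Kh$. By \eqref{short} and Cauchy--Schwarz,
\[
u_n(x)\le\lambda_J+\frac\epsilon3+C_\epsilon h^{-d}\int_{B_J}(u_{n'}-\lambda_J)_+\,dy\le\frac{2\epsilon}3+C_\epsilon K^d\eta^{1/2}.
\]
This is at most $\epsilon$ for small $\eta$.
\end{proof}

\begin{prop}\label{smooth}
For every bounded Borel function $g\ge0$ and every $x\in\Omega$,
\[
Pg(x)\le C\rho(x)^{-d}\|g\|_{L^1}+Ce^{-c\rho(x)/h}\sup g .
\]
\end{prop}

\begin{proof}
Take $\epsilon=2^{-d-1}$ in Lemma \ref{degiorgi}, and put $\delta=\rho(x)$. We may assume that $\delta\ge8Kh$, since otherwise the last term suffices. For $0\le a\le\delta/2$, let
\[
S(a)=\sup\{M_h^ig(y):\ y\in\Omega,\ |y-x|\le a,\ N-ah^{-2}\le i\le N\}.
\]
Suppose that $r\ge Kh$ and $a+r\le\delta/2$. Apply the lemma at each pair $(i,y)$ in this supremum, with $g$ divided by any number larger than both $S(a+r)$ and $\eta^{-1}r^{-d}\|g\|_{L^1}$. We obtain
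\[
S(a)\le\epsilon S(a+r)+Cr^{-d}\|g\|_{L^1}.
\]
Starting from $a=0$, use this with the successive radii $\max(2^{-l}\delta/8,Kh)$, for $0\le l<l_0=\lfloor\delta/(4Kh)\rfloor$. Their sum is at most $\delta/2$. Thus
\[
Pg(x)=S(0)\le\epsilon^{l_0}\sup g+C\delta^{-d}\|g\|_{L^1}\sum_{l\ge0}(2^d\epsilon)^l.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmTV}]
Put $\theta_k=b^k+\beta_k^2$. Then $\theta_{k+1}\asymp\theta_k$ and $\theta_{2k}\asymp(b^k+\beta_k)^2$. Moreover,
\begin{equation}\label{convert}
\Theta_h(n)\asymp\theta_k\qquad\text{for }k=\lfloor n/N\rfloor .
\end{equation}
Indeed, both sides are of order one if $k=0$, and the polynomial terms are comparable if $k\ge1$. Since $nh^2-nh^4-1\le k\le nh^2$, the exponential terms are comparable for $n\le h^{-4}$. For larger $n$ they are both $O(e^{-c\sqrt n})$, while $(h/n)^\kappa\ge n^{-2\kappa}$.

For any Borel set $E$,
\[
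(f\pi)P^{2k}(E)-\pi(E)=\big\<P^k(f-1),P^k(1_E-\pi(E))\big\>.
\]
By Theorem \ref{thmL2} this is at most $C\|f\|_\infty\theta_{2k}$ in absolute value. The distance to $\pi$ is nonincreasing in $n$, so i) follows from \eqref{convert}.

Let $H=C\rho(x)^{-d}$. Proposition \ref{smooth}, applied to indicator functions, shows that the positive part of $P(x,\cdot)-H\pi$ has mass at most $Ce^{-c\rho(x)/h}$. The rest of $P(x,\cdot)$ has a density bounded by $H$. Applying the preceding estimate to it gives ii) for $n\ge N$. For $n<N$, ii) is trivial.

To prove iii), write $D(n)=\|(f\pi)M_h^n-\pi\|_{TV}$, and let constants depend on $f$. Take a trap $F$ of codimension $\kappa$, and let $S=\{x\in\Omega:|z_F(x)|<c_1h/n\}$. If $c_1$ is small, $f$ vanishes on $S$, and Lemma \ref{cone} gives $M_h^nf\le Cc_1\|f\|_\infty\le1/2$ on $S$. Hence
\begin{equation}\label{lowpoly}
D(n)\ge\int_S(1-M_h^nf)\,dx\ge\tfrac12\vol S\ge c(h/n)^\kappa .
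\end{equation}
Next let $f_0=f-1$, and choose a normalized eigenfunction $\psi$ for $\nu_1$ with $\<f_0,\psi\>>0$. With $w_k=P^k\psi-b^k\psi$,
\[
\<P^{2k}f_0,\psi\>=b^{2k}\<f_0,\psi\>+\<P^kf_0+b^kf_0,w_k\>.
\]
By Theorem \ref{thmL2}, the last term is $O\big((b^k+\beta_k)(\varepsilon(h)b^k+\beta_k)\big)$. Since $\psi$ is bounded, we get $D(2kN)\ge cb^{2k}-C\beta_k^2$ for small $h$. Together with \eqref{lowpoly}, this gives $D(2kN)\ge c\theta_{2k}$ for $k\ge1$. Monotonicity and \eqref{convert} yield iii).

The upper bound in iv) follows from ii). For the lower bound, note that an eigenfunction $\psi$ for $\nu_1$ is real analytic in $\Omega$. So it has no zero on some ball in $\mathcal K$. Apply iii) to the uniform law on this ball.
\end{proof}

\section{Exact Asymptotics}\label{sec4}

Let $F$ be a trap of codimension $\kappa$. Consider the jump process on $\Gamma_F$ with generator
\begin{equation}\label{generator}
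\mathcal Gu(z)=\frac1{2p}\sum_{\bar e_j\ne0}\int_\R1_{\Gamma_F}(z+t\bar e_j)\big(u(z+t\bar e_j)-u(z)\big)\,dt .
\end{equation}
Its jump rate at $z$ is $q(z)$. Let $T_k$ be the time of its $k$th jump, and let $\zeta_F=\lim T_k$ be its explosion time. Define
\[
\mathfrak a=\sum_F\frac{\vol_{d-\kappa}(F)}{\vol\Omega}\int_{\Gamma_F}\Prob_z(\zeta_F>1)\,dz .
\]
The sum is over the traps of codimension $\kappa$, and a vertex has $\vol_0=1$.

\begin{thm}\label{thmexact}
Under the assumptions of Theorem \ref{thmTV}, $0<\mathfrak a<\infty$. For each $h\in\,]0,h_0]$ and almost every $x\in\Omega$,
\[
\lim_{n\to\infty}(n/h)^\kappa\,\|M_h^n(x,\cdot)-\pi\|_{TV}=\mathfrak a .
\]
\end{thm}

In this section $h$ is fixed, and constants may depend on it. We use Nummelin's splitting \cite{Nu}, in a form that preserves symmetry. Let $Q=M_h^{2d}$. Let $\mu$ be the uniform law on a small ball $B$ with closure in $\Omega$. Short moves along $e_1,\dots,e_d$ show that $Q(x,\cdot)\ge\epsilon\mu$ for all $x\in B$, with some $\epsilon\in\,]0,1/2]$. Hence
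\[
Ru=Qu-\epsilon\mu(u)1_B
\]
defines a symmetric sub-Markov kernel. Since $Q\ge0$ as an operator, $-1/2\le R\le1$. Put $r_n=R^n1$ and $\bar r_n=\pi(r_n)$. The functions $r_n$ take values in $[0,1]$ and decrease with $n$. By monotonicity of the distance to $\pi$, Theorem \ref{thmexact} follows from the next two lemmas.

\begin{lem}\label{renewal}
One has
\begin{equation}\label{rn}
\bar r_n\le Cn^{-\kappa},\qquad\int_\Omega\rho\,r_n^2\,dx\le Cn^{-\kappa-1}.
\end{equation}
For almost every $x$, $\|Q^n(x,\cdot)-\pi\|_{TV}=\bar r_n+o(n^{-\kappa})$.
\end{lem}

\begin{proof}
Proposition \ref{hardy} and the Poincar\'e inequality give $\int\rho|u-a|^2\le C\cE_h(u)$, with $a=\pi(A_hu)$. Since $\rho\ge c$ on $B$, also $|a-\mu(u)|^2\le C\cE_h(u)$. By \eqref{bottom},
\begin{equation}\label{killed}
\int_\Omega\rho u^2dx\le C\big(\cE_h(u)+\mu(u)^2\big)\le C\<(1-R)u,u\>.
\end{equation}
Let $y_n=\|r_n\|^2=\bar r_{2n}$. Since $1-R\le2(1-R^2)$, \eqref{killed} and \eqref{volume} give $y_n\le Cs^{-1}(y_n-y_{n+1})+Cs^\kappa$. Take $s=cy_n^{1/\kappa}$ and apply \eqref{recursion}. This proves the first bound in \eqref{rn}.

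The differences $\bar r_n-\bar r_{n+1}=\epsilon\<r_n,1_B\>$ decrease with $n$, so they are $O(n^{-\kappa-1})$. Since $\<(1-R)r_n,r_n\>=\bar r_{2n}-\bar r_{2n+1}$, the second bound follows from \eqref{killed}.

Moreover $\<1-r_k,r_n\>=\bar r_n-\bar r_{n+k}\le Ckn^{-\kappa-1}$. Thus $\sum_nn^{\kappa-1}r_n<\infty$ almost everywhere on $\{r_k<1\}$. These sets cover almost all of $\Omega$, because $\bar r_k\to0$. By monotonicity,
\begin{equation}\label{ae}
r_n(x)=o(n^{-\kappa})\qquad\text{for almost every }x .
\end{equation}

We next note that
\begin{equation}\label{increments}
\|\mu Q^n-\pi\|_{TV}\le Cn^{-\kappa},\qquad\|\mu Q^{n+1}-\mu Q^n\|_{TV}\le Cn^{-\kappa-1}.
\end{equation}
The first bound is Theorem \ref{thmTV} i). For the second, let $f,g$ be bounded with mean zero, and let $l=\lfloor n/3\rfloor$. Then
\[
|\<(1-Q)Q^nf,g\>|\le\|(1-Q)Q^{n-2l}\|\,\|Q^lf\|\,\|Q^lg\| .
\]
The first factor is $O(1/n)$, and Theorem \ref{thmL2} bounds the other two.

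For a probability measure $\lambda$, put $a_k=\lambda(r_{k-1}-r_k)$. Expanding $Q^n$ at the first occurrence of $Q-R$ gives
\begin{equation}\label{expand}
\lambda Q^n-\mu Q^n=\lambda R^n-\lambda(r_n)\mu Q^n+\sum_{k=1}^na_k(\mu Q^{n-k}-\mu Q^n).
\end{equation}
Take $\lambda=\pi$, or $\lambda=\delta_x$ with $x$ as in \eqref{ae}. In both cases $\sum ka_k\le\sum\lambda(r_k)<\infty$, since $\kappa\ge2$. By \eqref{increments}, the terms with $k\le n/2$ contribute $O(n^{-\kappa-1})$.

For $\lambda=\delta_x$, all the other terms together are $O(r_{\lfloor n/2\rfloor}(x))$. Hence $\|Q^n(x,\cdot)-\mu Q^n\|_{TV}=o(n^{-\kappa})$.

For $\lambda=\pi$, we have $a_k\le Ck^{-\kappa-1}$. So the terms with $k>n/2$ contribute at most $Cn^{-\kappa-1}\sum_{k\le n}(1+n-k)^{-\kappa}=O(n^{-\kappa-1})$. Also $\pi R^n=r_n\pi$, by symmetry. Thus $\pi-\mu Q^n=(r_n-\bar r_n)\pi+O(n^{-\kappa-1})$, and
\[
\|\pi-\mu Q^n\|_{TV}=\bar r_n-\int_\Omega\min(\bar r_n,r_n)\,dx+O(n^{-\kappa-1}).
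\]
The integral is $o(n^{-\kappa})$, by \eqref{ae} and dominated convergence.
\end{proof}

\begin{lem}
One has $0<\mathfrak a<\infty$ and $\bar r_n\sim\mathfrak a\,\delta^\kappa$, where $\delta=h/(2dn)$.
\end{lem}

\begin{proof}
Positivity follows from $\Prob_z(\zeta_F>1)\ge e^{-q(z)}$. Dilating $\Gamma_F$ multiplies the rates in \eqref{generator} by the same factor, so
\begin{equation}\label{scaling}
\int_{\Gamma_F}\Prob_z(\zeta_F>t)\,dz=t^{-\kappa}\int_{\Gamma_F}\Prob_z(\zeta_F>1)\,dz .
\end{equation}
Fix $K>0$ and $k\ge1$. The $O$ terms below may depend on them, and $n$ is large.

\emph{A coupling.} Let $F$ be a trap of codimension $\kappa$. Start the Metropolis chain $X$ from Lebesgue measure on $U_F=\{x\in\Omega:|z_F(x)|<K\delta\}$, and put $Y_0=z_F(X_0)/\delta$. The density of $Y_0$, divided by $\delta^\kappa$, is the volume of a section of $\Omega$ parallel to $F$. It is bounded, and it tends to $\vol_{d-\kappa}(F)$ on $\Gamma_F\cap\{|z|<K\}$.

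Whenever $X$ proposes the step $te_j$, let $Y$ propose $t\bar e_j/\delta$, and accept it if it stays in $\Gamma_F$. Let $S_i$ be the time of the $i$th jump of $Y$. By Lemma \ref{cone}, $|Y|\le K'$ up to time $S_{k+1}$, for some $K'=K'(K,k)$. Until then, $Y$ jumps from $z$ with probability $q(z)/(2dn)$ per step, and its jump law is that of \eqref{generator}. So $S_k/(2dn)$ converges in law to $T_k$, for each starting point.

For a large constant $K''$, let
\[
V=\{x\in\Omega:\ |z_F(x)|\le K'\delta,\ \ \ell_i(x)\le K''\delta\text{ for some }i\notin I(F)\}.
\]
For $i\notin I(F)$, $\ell_i$ is either nonconstant on $F$ or a positive constant there. Hence each section of $V$ parallel to $F$ has volume $O(\delta)$, and $\vol V=O(\delta^{\kappa+1})$. No other trap $F'$ contains $F$, so $I(F')\not\subset I(F)$. It follows that $U_F\cap U_{F'}\subset V$ when $F'$ also has codimension $\kappa$, and that
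\begin{equation}\label{outside}
\rho\ge|z_F|\qquad\text{on }\{|z_F|\le K'\delta\}\setminus V .
\end{equation}

Call a trajectory \emph{good} if $Y_i=z_F(X_i)/\delta$ for all $i\le\min(S_k,2dn)$, and $S_{k+1}>S_k+2d$. A first disagreement can occur only when $Y$ jumps while $X$ is in $V$. The law of each $X_i$ is dominated by Lebesgue measure, and a jump has probability $O(1/n)$. So the trajectories that are not good have measure at most
\[
2dn\cdot O(1/n)\vol V+O(1/n)\vol U_F=O(\delta^{\kappa+1}).
\]

\emph{Lower bound.} Since $R=Q$ outside $B$, $r_n(x)$ is at least the probability of avoiding $B$ for $2dn$ steps. A good trajectory with $S_k>2dn$ avoids $B$. Hence
\[
\liminf\delta^{-\kappa}\bar r_n\ge\sum_F\vol_{d-\kappa}(F)\int_{\Gamma_F\cap\{|z|<K\}}\Prob_z(T_k>1)\,dz .
\]
Letting $k,K\to\infty$ gives $\liminf\delta^{-\kappa}\bar r_n\ge\mathfrak a$. By \eqref{rn}, $\mathfrak a$ is finite.

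\emph{Upper bound.} Fix $\alpha\in\,]0,1/3[$ and let $l=\lceil\alpha n\rceil$. By symmetry and \eqref{rn},
\begin{equation}\label{tight}
\bar r_n=\<r_l,r_{n-l}\>\le\int_{\rho<K\delta}r_{n-l}\,dx+C_\alpha K^{-1}\delta^\kappa .
\end{equation}
The sets $U_F$ cover $\{\rho<K\delta\}$, apart from a set of volume $O(\delta^{\kappa+1})$. Since $r_{i+1}\le Qr_i$, the sequence $r_{n-l-i}(X_{2di})$ is a submartingale. Stop it at $\sigma=\min(\lceil S_k/(2d)\rceil,n-2l)$. Let $\mathcal A$ be the set of good trajectories with $S_k\le2d(n-2l)$. Then
\begin{multline}\label{stop}
\int_{U_F}r_{n-l}\,dx\le\int_{U_F}\Prob_x\big(S_k>2d(n-2l)\big)\,dx\\
+\int_{U_F}\mathbb E_x\big[r_l(X_{2d\sigma})1_{\mathcal A}\big]\,dx+O(\delta^{\kappa+1}).
\end{multline}

Let $\phi_0=1_{\{|z|<K\}}$ on $\Gamma_F$. Let $\phi_k$ be the density of the process \eqref{generator} after $k$ jumps, when it starts from $\phi_0\,dz$. We claim that on $\mathcal A$ the density of $X_{2d\sigma}$ is at most $\phi_k(z_F/\delta)$. To see this, prescribe the jump times $S_1,\dots,S_k$, and discard each trajectory at its first disagreement. By induction on time, the density of $X$ is at most that of the chain $Y$ started from $\phi_0\,dz$, with the same jump times, evaluated at $z_F/\delta$. Indeed, a Metropolis step parallel to $F$ preserves every density that depends only on $z_F$. So a step without a jump multiplies both bounds by $1-q/(2dn)$. At a jump, $X$ integrates over a part of each chord over which $Y$ integrates. Summing over the jump times proves the claim.

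Split the integral of $\phi_k(z_F/\delta)\,r_l$ between $V$ and its complement. On $V$ it is $O(\delta^{\kappa+1})$. On the complement use Cauchy--Schwarz, \eqref{outside}, Lemma \ref{cone} and \eqref{rn}. The second term of \eqref{stop} is then at most
\begin{equation}\label{second}
O(\delta^{\kappa+1})+C\Big(\delta^{\kappa-1}\int\frac{\phi_k^2}q\,dz\Big)^{1/2}\Big(\int\rho r_l^2\,dx\Big)^{1/2}\le O(\delta^{\kappa+1})+C_\alpha\eta_{F,k}\,\delta^\kappa ,
\end{equation}
where $\eta_{F,k}^2=\int\phi_k^2/q\,dz$.

Let $J$ be the transition operator of the jump chain of \eqref{generator}. It is a self-adjoint contraction of $L^2(\Gamma_F,q\,dz)$, and $\phi_k/q=J^k(\phi_0/q)$. The function $\phi_0/q$ belongs to this space because $\kappa\ge2$. The operator $J$ is nonnegative, since each chord contributes a square to its quadratic form. A fixed vector of $J$ has zero derivative along every $\bar e_j$. It is therefore constant, and so it is zero, as $\int q=\infty$. By the spectral theorem $J^k\to0$ strongly. Thus $\eta_{F,k}\to0$ as $k\to\infty$, for fixed $K$.

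Combining \eqref{tight}, \eqref{stop} and \eqref{second} with \eqref{scaling} and $T_k\le\zeta_F$, we find
\[
\limsup\delta^{-\kappa}\bar r_n\le(1-3\alpha)^{-\kappa}\mathfrak a+C_\alpha\Big(K^{-1}+\sum_F\eta_{F,k}\Big).
\]
Here $C_\alpha$ is independent of $K$ and $k$. Let $k\to\infty$, then $K\to\infty$, and then $\alpha\to0$.
\end{proof}

The next example shows that ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thmexact}. It also shows that the last term in Theorem \ref{thmTV} ii) cannot be dropped.

\begin{exa}\label{exapyr}
Let $\Omega=\{(t,y)\in\R\times\R^{d-1}:\max_i|y_i|<t<1\}$, with $d\ge3$. Let $\E$ consist of the $d-1$ coordinate vectors in $y$ and of $e_0=(1,2,0,\dots,0)$. The apex is a trap. Any other face is either the base, or can be left by changing some $y_i$. Hence $\kappa=d$.

Start at a point $x\in\Omega$ of the plane $\Sigma=\{y_2=\dots=y_{d-1}=0\}$. With positive probability, moves along $y_1$ and $e_0$ bring the chain to $\{t<h/4\}$ without leaving $\Sigma$. There each of the $d$ chords has parameter length at most $2t$, and the next accepted move is uniform on their union. With probability at least $1/(4d)$, this move only changes $y_1$, and puts it in $]t/2,t[$. With probability at least $1/(8d)$, the following one is $ue_0$ with $u\in\,]-t/2,-t/4[$. Such a pair of moves multiplies $t$ by at most $3/4$.

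After $\lceil\log n/\log(4/3)\rceil$ such pairs, $t\le h/(4n)$. The chain then stays put for $n$ steps with probability at least $3/4$. Since $\pi(\Sigma)=0$,
\[
\|M_h^n(x,\cdot)-\pi\|_{TV}\ge M_h^n(x,\Sigma)\ge c_x\,n^{-\log(32d^2)/\log(4/3)}.
\]
For $d=\kappa=40$, this is at least $c_xn^{-38}$.
\end{exa}

\section{Some Generalizations}\label{sec5}

The definitions of $M_h$ and $\Delta_\E$ make sense on any bounded convex open set. The upper bounds carry over, again with no condition relating $\E$ to the boundary.

\begin{thm}\label{thmconvex}
Let $\Omega\subset\R^d$ be a nonempty bounded convex open set, and let $\E$ span $\R^d$.
\begin{enumerate}
\item[i)] Parts i) and ii) of Theorem \ref{thmTV} hold with $\kappa=2$ and $\rho(x)=\min(1,\dist(x,\partial\Omega))$.
\item[ii)] If $\partial\Omega$ is $C^1$, then for small $h$ the operator $M_h$ has a spectral gap $g(h)$, and \eqref{old} holds.
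\end{enumerate}
\end{thm}

The exponent $2$ cannot be increased in any dimension. To see this, apply Theorem \ref{thmTV} iii) to the product of a cube with a polygon that has a trap, using the coordinate directions in the cube.

\begin{proof}
With the new $\rho$, Lemma \ref{escape} holds with $k=0$. The proofs of Proposition \ref{hardy}, \eqref{FK}, Lemma \ref{quasi} and Proposition \ref{smooth} use the geometry only through that lemma and convexity. In the proofs of the upper bounds, \eqref{volume} enters only through \eqref{W1}. So it suffices to prove \eqref{W1} with $\kappa=2$.

We may assume that $0\in\Omega$. Let $G$ be the gauge of $\Omega$. It is convex, Lipschitz and positively homogeneous, and $1-G\asymp\dist(\cdot,\partial\Omega)$ on $\Omega$. At a point of differentiability, $x\cdot\nabla G(x)=G(x)\ge c|x|$. Hence there is a constant $c_1>0$ such that $\partial_vG(x)\le-2c_1$ for some $v\in\pm\E$. At such points put
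\[
D_{v,s}(x)=\frac{G(x+sv)-G(x)}s-\partial_vG(x)\ge0 .
\]
Let $N_s$ be the set of those $x\in\Omega$ for which $D_{v,s}(x)>c_1$ for some $v\in\pm\E$.

By convexity, $D_{v,s}(x)\le\partial_vG(x+sv)-\partial_vG(x)$ almost everywhere. On each line parallel to $v$, $\partial_vG$ is monotone and bounded, so the integral of this difference along the line is $O(s)$. Thus $\vol N_s\le Cs$. Also $D_{v,s}(\lambda x)=D_{v,s/\lambda}(x)\ge D_{v,s}(x)$ for $0<\lambda\le1$. Therefore $(1-s)N_s\subset N_s\cap\{G<1-s\}$, and the set $Z_s=N_s\cap\{G\ge1-s\}$ satisfies
\[
\vol Z_s\le\big(1-(1-s)^d\big)\vol N_s\le Cs^2 .
\]

For almost every $x\in\Omega\setminus Z_s$, either $G(x)<1-s$, or there is $v\in\pm\E$ with $G(x+tv)\le G(x)-c_1t$ for $0<t\le s$. So the conclusion of Lemma \ref{escape} holds at $x$, with $k\le1$. Consequently \eqref{local} holds with $\Omega\setminus Z_s$ in place of $\{\rho\ge s\}$. The right sides of \eqref{scales} and \eqref{local} are at most $C(h/s)\cE_h(u)$. This proves \eqref{W1} with $\kappa=2$, and hence i).

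If $\partial\Omega$ is $C^1$, then $\nabla G$ is uniformly continuous near $\partial\Omega$, and $Z_s$ is empty for small $s$. The conclusion of Lemma \ref{escape} then holds with $\rho\equiv1$ and $k\le1$. So Propositions \ref{hardy} and \ref{smooth} hold with $\rho\equiv1$, and Lemma \ref{approx} holds without its last term. Thus $P\to e^{\Delta_\E}$ in operator norm. In view of \eqref{bottom}, this gives $(1-g(h))^N\to e^{-\nu_1}$, that is, $g(h)\sim\nu_1h^2$.

Finally, let $u_k=P^k(1_E-\pi(E))$ for a Borel set $E$. Proposition \ref{smooth} gives
\[
\sup|u_{k+1}|\le Ce^{-kNg(h)}+Ce^{-c/h}\sup|u_k| .
\]
Since $Ng(h)$ is bounded, $\sup|u_k|\le Ce^{-kNg(h)}$ for small $h$. By monotonicity in $n$, \eqref{old} follows.
\end{proof}

\end{document}
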